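# Which Networks Can Coordinate? A Treewidth Dichotomy for Nash Policies in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov Potential Game (MPG), independent policy gradient reaches an $\epsilon$-Nash policy in $\mathrm{poly}(1/\epsilon)$ iterations. When can an algorithm achieve $\mathrm{poly}(\log(1/\epsilon))$? We answer this question for cooperative agents who interact along the edges of a network. Assuming an exponential time hypothesis for the class CLS, such an algorithm exists for a class of networks if and only if the class has bounded treewidth. Under the same hypothesis, every network of large treewidth $w$ requires time $q^{\Omega(w/\log w)}$ with $q$ actions per agent, although $q^{O(w)}$ suffices to compute the *optimal* joint policy. The hypothesis also implies that a polynomial dependence on $1/\epsilon$ is unavoidable, even with two actions per agent. Without any hypothesis, we prove CLS-completeness with a constant number of actions on square grids and on planar networks of degree three. All the lower bounds come from one linear-size reduction, whose connections can be stretched through any network without creating spurious mixed equilibria.

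## 1 Introduction

Cooperative multi-agent reinforcement learning often settles for a Nash policy instead of an optimal joint policy. Optimality involves exponentially many joint actions, whereas equilibrium involves one agent at a time. Leonardos, Overman, Panageas and Piliouras [LOPP] gave this choice a theoretical basis. They defined Markov Potential Games, showed that deterministic Nash policies exist in them, and proved that independent policy gradient finds an $\epsilon$-Nash policy in $O(1/\epsilon^2)$ iterations. Later work improved the iteration and sample bounds [SMB, DWZJ], which remain polynomial in $1/\epsilon$.

An older approach exploits the structure of the interactions. If agents interact along a network of small treewidth, variable elimination computes an exactly optimal joint policy [GKP]. This covers trees, but not grids or expanders. Since an equilibrium is a much weaker goal than an optimum, one might expect many more networks to admit fast, accurate equilibrium computation.

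**Model and Informal Statement of Results.** We study MPGs whose common reward and transition probabilities are sums of terms on the vertices and edges of a network (Definition 1), and we ask:

> *On which networks can a Nash policy be computed in time polynomial in the size of the game and in $\log(1/\epsilon)$?*

Mixed policies are allowed, and any equilibrium is acceptable. Our first result assumes that End-of-Potential-Line, a canonical complete problem for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, requires exponential time. We call this assumption Hypothesis H (Section 2).

**Theorem 1.1 (Dichotomy (Informal)).** *Assume Hypothesis H.*

- *a. A class of networks admits such an algorithm if and only if it has bounded treewidth.*
- *b. On every network of large treewidth $w$, games with $q$ actions per agent require time $q^{\Omega(w/\log w)}$. On planar networks they require time $q^{\Omega(w)}$. Time $q^{O(w)}$ suffices on all networks.*
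- *c. For some $c>0$, no algorithm runs in time $\mathrm{poly}(\text{input})\cdot\epsilon^{-c}$, even with two actions per agent.*

Thus, on every network, an arbitrary equilibrium is almost as hard to compute as the optimum. Part (c) says that no algorithm, centralized or not, can improve the rate of [LOPP] to a subpolynomial one. Our second result needs no hypothesis.

**Theorem 1.2 (Completeness (Informal)).** *Computing a Nash policy is CLS-complete*

- *a. with one state and a constant number of actions, on square grids, on planar networks of degree three, and on every minor-closed class of unbounded treewidth;*
- *b. with one state and two actions, on bipartite networks of degree at most six;*
- *c. for two agents with two actions each, if each sees only its own component of the state.*

Both theorems also hold for deterministic Nash policies, with PLS in place of CLS (Appendix B).

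**Technical Overview.** In a hardness proof for optimization, a variable can be copied along a path by equality constraints. For equilibria this fails, because a chain of equal values is stable even when every agent would gain from a joint change. Gadgets that repair this for pure equilibria tend to create saddle points of the potential, and these are mixed equilibria.

We draw the lines of an End-of-Potential-Line instance in a hypercube, directed against a Klee–Minty orientation [KM] that leads every vertex to the origin. A *mode bit* reverses the orientation, so that play moves forward along the lines. This bit can be on only while one of two *locks* certifies that the current position lies on an edge of a line. A lock freezes every coordinate except the direction of that edge, and the two locks take turns.

No numerical value is ever compared or transmitted. The game therefore consists of constant-size clusters joined by two kinds of links, and both kinds can be subdivided freely. We show that every mixed equilibrium lies at an end of a line, and then route the links through the given network.

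Several ingredients are borrowed. Geometrically decreasing weights and two alternating circuits come from Krentel [Kre] and Schäffer and Yannakakis [SY]. Steering indifferent players by a weak circuit appears in [MT, ET]. Running a line against a background flow is due to Hubáček and Yogev [HY], and the locks resemble Bennett's reversible pebbling [Ben]. The routing step follows Grohe [Gro] and Marx [Mar].

**Other works on the complexity of coordination.** The complexity of mixed equilibria in network coordination games was raised in [CD, DP]. CLS-completeness was proved for interactions among five players in [BR], and for KKT points of quadratic programs with squared terms in [FGHS2].

The closest work is that of Anagnostides, Panageas and Yan [APY], who proved CLS-completeness for network coordination games. Hardness on unrestricted networks is their result, and our proof does not use it. What we add is hardness on prescribed networks, and the linear size of the reduction on which Theorem 1.1 rests.

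Treewidth dichotomies are known for constraint satisfaction [Gro, Mar] and for deciding whether a graphical game has a pure equilibrium [JS]. Those proofs use instances without solutions, so they do not apply here. Without a potential there is no such dichotomy, since polymatrix games on trees are PPAD-hard [DFS].

## 2 Preliminaries

**Networked MPGs.** Agents are the vertices of a graph $G=(\mathcal N,\mathcal E)$.

**Definition 1.** A *networked MPG* on $G$ has a finite state space, a discount factor $\gamma\in[0,1)$, and at most $q$ actions per agent, where $q\ge2$. Its common reward $R\in[-1,1]$ and its transition probabilities have the form

$$R(s,\mathbf a)=\sum_{i\in\mathcal N}R_i(s,a_i)+\sum_{ij\in\mathcal E}R_{ij}(s,a_i,a_j),$$

$$P(s'\mid s,\mathbf a)=\sum_{i\in\mathcal N}P_i(s'\mid s,a_i)+\sum_{ij\in\mathcal E}P_{ij}(s'\mid s,a_i,a_j).$$

The summands are given as tables of rational numbers.

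The common discounted value $V_s(\pi)$ is a potential, so this is an MPG in the sense of [LOPP]. A profile $\pi$ of stationary policies is an *$\epsilon$-Nash policy* if $V_s(\pi_i',\pi_{-i})\le V_s(\pi)+\epsilon$ for all $i$, $\pi_i'$ and $s$.

For a class $\mathcal C$ of graphs, $\mathrm{Nash}(\mathcal C)$ is the problem of finding such a policy, given a game on a graph in $\mathcal C$ and $\epsilon$ in binary. A game with one state is a network coordination game, and then the problem lies in CLS [DP]. Our lower bounds hold for every fixed $\gamma$.

**End-of-Potential-Line.** An instance of EoPL has nodes $(t,y)$, with $0\le t<2^m$ and $y\in\{0,1\}^r$, and two Boolean circuits $\mathrm{Succ}$ and $\mathrm{Pred}$ with values in $\{0,1\}^r\cup\{\bot\}$. There is an edge $(t,y)\to(t+1,y')$ when $\mathrm{Succ}(t,y)=y'$ and $\mathrm{Pred}(t+1,y')=y$.

If $(0,0)$ has no outgoing edge, it is a solution. We discard this trivial case. A solution is then any other node whose in-degree and out-degree differ. The *size* $N$ is the number of gates, which have fan-in at most two, with inputs and outputs counted. This layered form of EoPL is CLS-complete [GHJ+, FGHS1].

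**Hypothesis H.** *There is $\delta>0$ such that no bounded-error randomized algorithm solves EoPL in time $O(2^{\delta N})$.*

This is the analogue for CLS of the exponential time hypothesis for PPAD [BPR], with no logarithmic loss in the exponent. It is stronger than $\mathrm{CLS}\not\subseteq\mathrm{FP}$, and we do not derive it from a standard assumption. Exponential lower bounds are known in the query model [HY].

**Stable points.** Let $\Phi$ be a multilinear polynomial of degree two on $[0,1]^K$, and let $L$ be the sum of the absolute values of its coefficients. We call $\partial\Phi/\partial z_t$ the *force* on $z_t$. A point is *$\eta$-stable* if every variable with force greater than $\eta$ equals $1$, and every variable with force less than $-\eta$ equals $0$.

**Lemma 2.1 (Rounding).** *Suppose that no change of a single coordinate of $z$ raises $\Phi$ by more than $\eta^2/(4L)$. Then an $\eta$-stable point can be computed from $z$ in polynomial time. It is Boolean if $z$ is.*

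The proof is in Appendix A.

**Graphs of large treewidth.** We use three known facts about a graph of treewidth $w\ge2$. All implied constants are absolute.

- **G1** [CC]. It has a $k\times k$ grid minor with $k=\Omega(w^{\theta})$, for an absolute $\theta>0$. Such a minor can be found in randomized polynomial time.
- **G2** [RST]. If it is planar, it has a $k\times k$ grid minor with $k=\Omega(w)$.
- **G3** [Mar, Section 3], based on [LR]. It has a set $U$ of at least two vertices, and a distribution on $u$–$u'$ paths for all distinct $u,u'\in U$, with the following property. If the pair $(u,u')$ is uniformly random, every vertex lies on the path with probability $O((\log w)/w)$.

## 3 Structural Properties of the Hard Games

Fix an EoPL instance of size $N$. In this section we build a family of quadratic potentials whose stable points all encode solutions.

**Lines in the hypercube.** For $v\in\{0,1\}^n$, let $\mathrm{par}(v)$ be the parity of $v$, and let $e_i$ be the $i$-th unit vector. Put $n=m+1+2r$ and

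$$g_j(v)=v_1\oplus\dots\oplus v_{\min(j-1,\,m+1)},\qquad j=1,\dots,n.$$

The function $g_j$ depends only on coordinates before $j$. The only $v$ with $v_j=g_j(v)$ for all $j$ is $v=0$.

**Lemma 3.1 (Embedding).** *There is a set $E$ of directed edges of $\{0,1\}^n$ with the following properties.*

1. *All in-degrees and out-degrees are at most one. The origin has an outgoing edge and no incoming edge. Every other vertex with unequal degrees encodes a solution of the instance.*
2. *If $v\to v\oplus e_i$ is in $E$, then $v_i=g_i(v)$.*
3. *Let $\mathrm{out}(v)$ and $\mathrm{in}(v)$ be the unit vectors in the directions of the outgoing and incoming edges at $v$, or $0$ if the edge is absent. Both maps have circuits of size $O(N)$, constructible in polynomial time.*

The proof is in Appendix A. For $p\in\{0,1\}$ and $f,v\in\{0,1\}^n$, let $\mathrm{Valid}_p(f,v)$ say that $f$ is a unit vector and that $v$ and $v\oplus f$ are the ends of an edge of $E$ whose tail has parity $p$. Let

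$$F_p(v)=\begin{cases}\mathrm{out}(v)&\text{if }\mathrm{par}(v)=p,\\ \mathrm{in}(v)&\text{otherwise.}\end{cases}$$

Then

$$\mathrm{Valid}_p(f,v)\iff f=F_p(v)\neq0,\qquad \mathrm{Valid}_p(f,v)=\mathrm{Valid}_p(f,v\wedge\neg f).\tag{1}$$

**Gates and advice.** A *literal* of a variable $z$ is $z$ or $1-z$. Every variable has an *advice* of one of four forms:

$$0,\qquad a\ \ (\text{copy}),\qquad a+b-1\ \ (\text{AND}),\qquad a+b\ \ (\text{OR}),$$

where $a$ and $b$ are literals of earlier variables. A *gate* is a variable that will appear only in the first sum of (2) below. Any Boolean circuit can be written with gates at a constant factor in size. We introduce the following variables, together with the gates that they need.

1. The *mode bit* $h$, with advice $0$.
2. The *position* $x_1,\dots,x_n$. The advice of $x_j$ copies a gate that computes $g_j(x)\oplus h$ from $h,x_1,\dots,x_{j-1}$. Prefix parities are shared among the $j$.
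3. Two *selectors* $f_0,f_1$, each a vector of $n$ variables. The advice of $f_p$ copies gates that compute $F_p(x)$.
4. The *switch* $\sigma$. Its advice copies a gate $\tau$, which computes $\mathrm{par}(x)$ if $h=1$ or $x=0$, and $1-\mathrm{par}(x)$ otherwise. We write $\sigma_1=\sigma$, $\sigma_0=1-\sigma$, $\tau_1=\tau$ and $\tau_0=1-\tau$.
5. For each $p$, *mask gates* $x_j\wedge\neg f_{p,j}$, and a circuit for $\mathrm{Valid}_p$ that reads only $f_p$ and these mask gates. Its output gate is $\nu_p$.
6. For each $p$, a gate $o_p$ with advice $\sigma_p+\sigma_p$, and the *control* $c_p=\nu_p\wedge(o_p\vee\tau_p)$.

By Lemma 3.1(2), at either end of an edge of $E$ in direction $i$, the advice of $x_i$ points to the tail if $h=0$ and to the head if $h=1$.

**Locks.** For each $p$ we add a *lock*, made of variables called *pebbles*. Each pebble has *parents* and a *deficit* $D$.

- An AND-pebble has one or two parents, and $D=\sum_{a\text{ parent}}(1-a)$.
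- An OR-pebble has two parents $a,b$, and $D=1-a-b$.

Parents are earlier pebbles, with one exception. A *clamp* is an AND-pebble one of whose parents is a literal of a position or selector variable. A *relay* is an AND-pebble whose only parent is a pebble.

Take a circuit of size $O(N)$ for $\mathrm{Valid}_p(f,\tilde x)$ over AND and NOT, in which every input is connected to the output. Here $f=f_p$, and $\tilde x$ stands for $x\wedge\neg f$. Each wire $a$ of this circuit gets two pebbles $a^0,a^1$, its *rails*.

- The rails $f_j^1$ and $f_j^0$ are clamps whose only parents are $f_j$ and $1-f_j$, respectively.
- There are clamps $u_j^1=\mathrm{AND}(x_j,f_j^0)$ and $u_j^0=\mathrm{AND}(1-x_j,f_j^0)$. We set $\tilde x_j^1=u_j^1$ and $\tilde x_j^0=\mathrm{OR}(u_j^0,f_j^1)$.
- A NOT gate exchanges the two rails.
- For a gate $a\wedge b$, form the four pebbles $\mathrm{AND}(a^\alpha,b^\beta)$. The one with $\alpha=\beta=1$ is the $1$-rail. The other three are joined by two OR-pebbles into the $0$-rail.

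Finally, the pebble $d_p$ is a relay of the $1$-rail of the output.

Read as a Boolean circuit, the lock gives each pebble a truth value at every Boolean $(f_p,x)$. By (1), $d_p$ is true exactly when $\mathrm{Valid}_p(f_p,x)$ holds. The two parents of an OR-pebble are never both true.

The advice of each pebble of lock $p$ copies a gate of its own, called its *antenna*. The antennas are the leaves of a tree of copy gates rooted at $c_p$.

By inserting trees of copy gates and relays, we arrange three things. Each of $h$, $x_j$ and $f_{p,j}$ occurs in at most one advice, and each gate in at most two. Each pebble has at most two children. The parents of a pebble are distinct variables, as are the inputs of a gate other than $o_p$. There are $O(N)$ variables in total.

**Clusters, links and stretching.** The following pairs of variables are *rigid*:

- a clamp and the variable that it clamps;
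- a pebble and its antenna;
- $(h,d_p)$, $(\sigma,d_p)$ and $(\sigma,o_p)$, for $p=0,1$.

The connected components of the rigid pairs are the *clusters*. Each cluster is bipartite and has at most nine variables. Any other pair $(a,b)$ is a *link* if $a$ occurs in the advice of $b$ or is a parent of $b$. Each cluster meets $O(1)$ links.

To *stretch* an advice link, insert a chain of copy gates between $a$ and $b$. To stretch a parent link, insert a chain of relays. The antennas of these relays form a parallel chain of copy gates that starts from the antenna of $a$.

**The potential.** Stretch the links by arbitrary amounts. Number the resulting variables $z_1,\dots,z_K$ so that each comes after its parents and after the variables in its advice. Let $\ell_t$ and $D_t$ be the advice and the deficit of $z_t$. Put $M_t=100^{K+1-t}$ and $\eta=100^{-K}/4$, and define

$$\Phi=\sum_{t=1}^K100^{-t}z_t\Big(\ell_t-\frac12\Big)\;-\sum_{z_t\text{ pebble}}M_tz_tD_t\;+\sum_{p=0,1}d_p(4\sigma_p+h-1)\;-\frac h2.\tag{2}$$

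This polynomial is multilinear of degree two, and $L=2^{O(K)}$. Each variable shares a monomial with at most six others. The largest count is that of $x_j$, which meets four clamps and two gates.

For the rest of the section, fix an $\eta$-stable point of $\Phi$. A variable is *sharp* if it is within $1/10$ of $0$ or $1$. We write $\bar z$ for the nearest bit to $z$, with ties broken arbitrarily. Truth values of pebbles are taken at $(\bar f_p,\bar x)$. The *weak force* is the contribution of the first sum in (2) to the force.

**Lemma 3.2 (Weak forces).** *The weak force on $z_t$ is less than $1/50$ in absolute value. It is greater than $\eta$ if $\ell_t\ge4/5$, and less than $-\eta$ if $\ell_t\le1/5$.*

*Proof.* Coefficients in an advice are at most $2$ in absolute value. So the weak force is $100^{-t}(\ell_t-\frac12+\xi)$ with $|\xi|\le2/99$. Now use $\ell_t\in[-1,2]$ and $\frac3{10}-\frac2{99}>\frac14$. ∎

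Gates feel only the weak force. We will therefore use the following facts freely.

- A gate with sharp inputs equals its Boolean value on the rounded inputs.
- An AND gate with an input equal to $0$ equals $0$, and an OR gate with an input equal to $1$ equals $1$, whatever the other input is.
- If $\sigma_p\ge1/2$ then $o_p=1$, and if $\sigma_p=0$ then $o_p=0$.
- If $c_p$ is Boolean, then every antenna of lock $p$ equals $c_p$.

Lock $p$ is *empty* if all its pebbles equal $0$. It is *aligned* if, for some $i$, we have $f_p=e_i$ exactly, $x_j\in\{0,1\}$ for all $j\ne i$, and $\mathrm{Valid}_p(f_p,\bar x)$.

**Lemma 3.3 (Locks).**

- *a. All deficits are nonnegative. A positive pebble is true and has deficit at most $1/10$.*
- *b. The force of any clamp on its variable $z$ is zero or points toward $\bar z$. If the clamp is positive, $z$ is sharp. If the clamp is at least $9/10$, then $z=\bar z$.*
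- *c. If $d_p>0$, then lock $p$ is aligned.*
- *d. If lock $p$ is aligned, $c_p=1$ and $4\sigma_p+h\ge1$, then $d_p=1$.*
- *e. If $c_p=0$, and either $d_p=0$ or $\sigma_p=0$, then lock $p$ is empty.*

*Proof.* The force on a pebble $z_t$ is $-M_tD_t$, plus the weak force, plus a force in $[0,M_t/99]$ from its children. For $d_p$ there is the additional term $4\sigma_p+h-1\le4$.

(a) If $z_t>0$, its force is at least $-\eta$. Since $M_t\ge100$,

$$M_tD_t\le M_t/99+4+1/50+\eta\le M_t/10.$$

We prove the other claims by induction on $t$. An AND-pebble has $D_t\ge0$. If it is positive, all its parents are at least $9/10$ and hence true. An OR-pebble has at most one true parent, so at most one positive parent, and thus $D_t\ge0$. If it is positive, one parent is at least $9/10$ and hence true.

(b) A clamp $z_t$ pushes its literal upward with force $M_tz_t$. If $z_t>0$, this literal is at least $9/10$ by (a). This gives the first two claims. If $z_t\ge9/10$, the push is at least $90$, and only the weak force can oppose it.

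(c) By (a), $\mathrm{Valid}_p(\bar f_p,\bar x)$ holds, so $\bar f_p=e_i$ for some $i$. By the proof of (a), if a rail of a gate is positive, then one rail of each input of that gate is at least $9/10$. Descending from the output, one rail of every input wire is at least $9/10$. So $f_p=e_i$ by (b). For $j\neq i$, the rail $f_j^1$ is false and hence zero. Therefore $u_j^0$ or $u_j^1$ is at least $9/10$, and $x_j$ is Boolean by (b).

(d) We show by induction that every true pebble of the lock equals $1$. The clamps on $x_i$ are false. So every literal parent of a true pebble is Boolean, and equals $1$. True pebble parents equal $1$ by induction, and false ones equal $0$ by (a). Thus a true pebble has deficit $0$. Its weak force exceeds $\eta$ because $c_p=1$, and all other contributions are nonnegative. So it equals $1$. This applies to $d_p$, which is true.

(e) If $\sigma_p=0$, the force on $d_p$ is at most its weak force, which is less than $-\eta$. So $d_p=0$ in both cases. Take the remaining pebbles in decreasing order. Each has only zero children, a nonnegative deficit, and weak force less than $-\eta$. Hence each equals $0$. ∎

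The next lemma shows that the mode bit is never mixed. Its proof does not require any gate that reads $h$ to be correct.

**Lemma 3.4 (Mode bit).** *Let $\sigma_p\ge1/2$. If lock $p$ is aligned, then $d_p=1$ and $h=1$. Otherwise $d_p=0$ and $h=0$.*

*Proof.* Apart from weak forces, the force on $h$ is $d_0+d_1-\frac12$, and the force in the direction of increasing $\sigma_p$ is

$$4(d_p-d_{1-p}).\tag{3}$$

Suppose that lock $p$ is aligned, with $f_p=e_i$. The $i$-th mask gate equals $0$ whatever $x_i$ is, and the other mask gates have Boolean inputs. So $\nu_p=1$ by (1). Also $o_p=1$, so $c_p=1$ whatever $\tau$ is. Lemma 3.3(d) gives $d_p=1$. The force on $h$ is then at least $\frac12-\frac1{50}$, so $h=1$.

Suppose that lock $p$ is not aligned. Then $d_p=0$ by Lemma 3.3(c). Since $\sigma_p>0$, stability and (3) give $4d_{1-p}\le\frac1{50}+\eta<1$. The force on $h$ is then less than $-\frac14+\frac1{50}$, so $h=0$. ∎

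**Theorem 3.5 (No spurious equilibria).** *However the links are stretched, at every $\eta$-stable point of $\Phi$ the vertex $v=\bar x$ is a sink of $E$ or a source of $E$ other than the origin.*

*Proof.* By Lemma 3.4, $h$ is Boolean. Consider a position or selector variable with Boolean advice. Lemmas 3.2 and 3.3(b) give:

$(\ast)$ *The variable is sharp. It equals its advice exactly if no clamp on it is positive, or if its rounding equals its advice.*

By induction along the numbering, all position and selector variables have Boolean advice and are sharp. The gates that compute their advice, and the gates $\tau,\nu_0,\nu_1$, take their intended values on $h,v,\bar f_0,\bar f_1$.

If $\mathrm{Valid}_p(\bar f_p,v)$ fails, then $c_p=0$ and $d_p=0$. So lock $p$ is empty by Lemma 3.3(e), and $f_p=F_p(v)$ by $(\ast)$. If it holds, then $\bar f_p=F_p(v)$ by (1), and again $f_p=F_p(v)$ by $(\ast)$.

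Write $+$ for the index $\mathrm{par}(v)$ and $-$ for the other index. Lock $+$ corresponds to the outgoing edge at $v$, and lock $-$ to the incoming edge. We have shown:

$(\ast\ast)$ *If the edge of a lock is absent, the lock is empty and not aligned. If its edge has direction $i$, then $\nu_p=1$, its clamps on $x_i$ are zero, and it is aligned exactly when all $x_j$ with $j\ne i$ are Boolean.*

**Case 1: $h=1$.** Here $\tau_+=1$. Some lock is aligned by Lemma 3.4, so $v$ lies on an edge. It suffices to rule out an outgoing edge. Suppose that there is one, in direction $i$.

We claim that lock $+$ is aligned. If not, lock $-$ is aligned. Let $j$ be the direction of its edge. As $v$ is the head of that edge and $h=1$, the advice of $x_j$ is $v_j$. So $x_j=v_j$ by $(\ast)$. Then $x$ is Boolean and lock $+$ is aligned after all.

Since $c_+=1$ and $h=1$, Lemma 3.3(d) gives $d_+=1$. The force (3) toward $\sigma_+=1$ is then nonnegative, and the weak force in that direction exceeds $\eta$. Hence $\sigma_-=0$ and $c_-=0$, so lock $-$ is empty. By $(\ast\ast)$, no clamp on $x_i$ is positive. So $x_i$ equals its advice, which is $1-v_i$. This contradicts $\bar x_i=v_i$. Therefore $v$ is a sink.

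**Case 2: $h=0$ and $v=0$.** Every $x_j$ has advice $0$, so $x=0$ by $(\ast)$. By $(\ast\ast)$, lock $+$ is aligned and lock $-$ is empty. Since $\tau_+=1$ and $d_-=0$, we get $\sigma_+=1$ from (3). Lemma 3.4 now gives $h=1$. So this case does not occur.

**Case 3: $h=0$ and $v\neq0$.** Here $\tau_-=1$.

Suppose first that $d_+=0$. Then (3) gives $\sigma_+=0$, so $c_+=0$ and lock $+$ is empty. If $v$ has an incoming edge in direction $j$, no clamp on $x_j$ is positive. Then $x_j$ equals its advice $1-v_j$, a contradiction. If $v$ has no incoming edge, both locks are empty. Then $v_j=g_j(v)$ for all $j$, which contradicts $v\ne0$.

So $d_+>0$, and lock $+$ is aligned. In particular, $v$ has an outgoing edge, in some direction $i$. As $h=0$, the advice of $x_i$ is $v_i$, so $x$ is Boolean by $(\ast)$. Lemma 3.4 and $h=0$ imply $\sigma_+<1/2$. Then $\sigma_->1/2$, and the same lemma shows that lock $-$ is not aligned. Since $x$ is Boolean, $(\ast\ast)$ shows that $v$ has no incoming edge. Therefore $v$ is a source other than the origin. ∎

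## 4 Complexity of Nash Policies on a Given Network

We now distribute the variables of Section 3 among the agents of a prescribed network.

**Definition 2 (Layout).** A *layout* on $G$ assigns an edge of $G$ to each cluster, and places the two colour classes of the cluster at the two ends of that edge. It assigns to each link $(a,b)$ a walk of length at least one from the location of $a$ to that of $b$. The *load* of a vertex is the number of clusters on edges incident to it, plus the number of visits to it by the walks.

**Lemma 4.1 (From layouts to games).** *Given a layout on $G$ with all loads at most $\lambda$, one can construct in time $\mathrm{poly}(2^\lambda,N,|\mathcal N|)$ a one-state game on $G$ with at most $2^{9\lambda}$ actions per agent, and a number $\epsilon>0$, such that every $\epsilon$-Nash policy yields a solution of the EoPL instance in polynomial time. The entries of the game and $\epsilon$ have $O(\lambda|\mathcal N|)$ bits.*

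*Proof.* Consider a link $(a,b)$ with walk $i_0,\dots,i_k$. Stretch it by $k-1$ copy gates or relays, and place the $t$-th of them at $i_t$. For relays, place the $t$-th antenna at $i_{t-1}$. The first new antenna is then at $i_0$, and the antenna of $a$, which it copies, is at a neighbour of $i_0$. Thus any two variables that share a monomial of $\Phi$ lie at distinct adjacent vertices. Each vertex holds at most $9\lambda$ variables.

An action of an agent is a Boolean assignment to the variables that it holds. The common reward is $\Phi/L$, which has the form required in Definition 1. No monomial contains two variables of one agent. So the expected reward of a mixed profile is $\Phi(z)/L$, where $z$ is the vector of marginals.

An agent can set one of its variables to $0$ or $1$ and keep the distribution of the others. Hence, for $\epsilon=\eta^2/(4L^2)=2^{-O(K)}$, the marginals of an $\epsilon$-Nash policy satisfy the assumption of Lemma 2.1. Theorem 3.5 and Lemma 3.1 then give a solution. Finally, $K\le9\lambda|\mathcal N|$. ∎

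**Lemma 4.2 (Layouts of small load).** *The implied constants below are absolute.*

- *a. Given a $k\times k$ grid minor of $G$ with $k\ge2$, a layout with loads $O(\lceil N/k\rceil)$ can be found in polynomial time.*
- *b. For a fixed $G$ of treewidth $w\ge2$, a randomized polynomial-time algorithm finds a layout with loads $O(N(\log w)/w)$, with probability tending to $1$ as $N\to\infty$.*

*Proof.* (a) Let $T_j$ be the union of the branch sets in row $j$ and column $j$ of the minor. The sets $T_1,\dots,T_k$ are connected, each contains an edge, and any two intersect. Each vertex lies in at most two of them.

Distribute the $O(N)$ clusters evenly among these sets, and put each cluster on an edge of its set. Route a link between clusters of $T_j$ and $T_{j'}$ along a simple path in $T_j\cup T_{j'}$. If its two ends coincide, cross the edge of the first cluster and return. A vertex is used only by the clusters of its at most two sets and by their links. This gives the bound.

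(b) Let $\beta=O((\log w)/w)$ be the probability bound in G3. For each cluster, independently draw a random pair and a path as in G3, and put the cluster on the first edge of the path. Call the first vertex its *terminal*. The terminal is uniform in $U$.

Route a link $(a,b)$ from $a$ to the terminal of its cluster, then along an independent random path to the terminal of the cluster of $b$, and then to $b$. Omit the middle part if the terminals coincide, and treat a walk of length zero as in (a).

Each cluster or link contributes at most $3$ to the load of a given vertex, and contributes with probability at most $3\beta$. Each contribution is independent of all but $O(1)$ others. So the load has mean $O(\beta N)$ and variance $O(N)$. Chebyshev's inequality and a union bound over the vertices of the fixed graph finish the proof. ∎

The matching upper bound is standard; compare [GKP].

**Proposition 4.3.** *On a network of treewidth $w$, an optimal deterministic joint policy can be computed in time $q^{O(w)}\,\mathrm{poly}(\text{input})$. It is an exact Nash policy.*

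*Proof.* The optimal value vector minimizes $\sum_sV_s$ subject to

$$V_s\ge R(s,\mathbf a)+\gamma\sum_{s'}P(s'\mid s,\mathbf a)V_{s'}\qquad\text{for all }s,\mathbf a.$$

For fixed $V$ and $s$, the right side is a sum of vertex and edge terms in $\mathbf a$. Dynamic programming on a tree decomposition of width $O(w)$ maximizes it within the stated time, and such a decomposition can be found in time $2^{O(w)}|\mathcal N|$ [Kor]. This is a separation oracle, so the ellipsoid method solves the program exactly [GLS]. A maximizing joint action at each state gives a policy that is optimal from every state. No agent can improve on it. ∎

To state the two-agent result, define a *private-state team* as a two-agent Markov game with common reward and states $(s_1,s_2)$. The state is drawn uniformly and independently at every step, including the first. The policy of agent $i$ may depend only on $s_i$, and values are averaged over the initial state.

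**Theorem 4.4 (Formal Theorem 1.2).** *There is a constant $q_0$ such that computing an $\epsilon$-Nash policy, with $\epsilon$ in binary, is CLS-complete for each of the following.*

- *a. One-state games with at most $q_0$ actions on square grids, on walls (hexagonal grids), or on any minor-closed class of unbounded treewidth.*
- *b. One-state games with two actions on bipartite graphs of degree at most six.*
- *c. Private-state teams with two actions per agent.*

*Under randomized reductions, (a) extends to every class in which a graph of treewidth at least $k$ can be constructed in time $\mathrm{poly}(k)$.*

*Proof.* Membership for one-state games is from [DP]. In (c), the value is affine in each agent's policy. So it suffices to treat each private state as a separate two-action player, with accuracy $\epsilon$ divided by the number of these players. This is again a network coordination game.

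(a) Apply Lemma 4.2(a) with $k=N$. The loads are bounded by an absolute constant, and Lemma 4.1 gives the reduction. Grids and walls with $O(N^2)$ vertices have explicit $N\times N$ grid minors. By G1, a minor-closed class of unbounded treewidth contains all grids. The randomized extension also follows from G1.

(b) Take a layout on a single edge, with walks of length one or two. By the proof of Lemma 4.1, the resulting $\Phi$ has $K=O(N)$ variables, split into sets $Z_1,Z_2$ so that every quadratic monomial has one variable in each. Make each variable a two-action agent, with common reward $\Phi/L$ and $\epsilon=\eta^2/(4L^2)$. The network is bipartite and has degree at most six. Lemma 2.1 and Theorem 3.5 apply.

(c) Write this same polynomial as

$$\Phi=\sum_{i\in Z_1,\,j\in Z_2}A_{ij}z_iz_j+\sum_{i\in Z_1\cup Z_2}B_iz_i.$$

Take the state space $Z_1\times Z_2$, actions $a_1,a_2\in\{0,1\}$, and the reward

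$$R\big((i,j),a_1,a_2\big)=\frac1L\Big(A_{ij}a_1a_2+\frac{B_ia_1}{|Z_2|}+\frac{B_ja_2}{|Z_1|}\Big).$$

Policy profiles are points $z\in[0,1]^K$, with value $\Phi(z)/\big((1-\gamma)L|Z_1||Z_2|\big)$. So $\epsilon=\eta^2/(4L^2|Z_1||Z_2|)$ suffices. ∎

Walls are planar and have degree three. This degree is optimal unless $\mathrm{CLS}\subseteq\mathrm{FP}$, since graphs of degree two have treewidth at most two.

**Theorem 4.5 (Formal Theorem 1.1).** *Assume Hypothesis H. There are constants $c>0$ and $w_0$ such that the following hold, even for randomized algorithms.*

- *a. For every class $\mathcal C$ of graphs, $\mathrm{Nash}(\mathcal C)$ is solvable in polynomial time if and only if $\mathcal C$ has bounded treewidth.*
- *b. Let $G$ be any graph of treewidth $w\ge w_0$. No algorithm solves one-state games on $G$ in time $q^{cw/\log w}\,\mathrm{poly}(b)$, where $b$ bounds the bit length of each entry and of $\epsilon$. If $G$ is planar, none solves them in time $q^{cw}\,\mathrm{poly}(b)$. The algorithm and the polynomial may depend on $G$.*
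- *c. No algorithm solves the games of Theorem 4.4(b), or those of Theorem 4.4(c), in time $\mathrm{poly}(\text{input})\cdot\epsilon^{-c}$.*

*Proof.* We begin with (b). Lemmas 4.2(b) and 4.1 turn an EoPL instance of size $N$ into a game on $G$ with $q=2^{O(N(\log w)/w)}$ and $b=O_G(N)$. We abort if the random layout has excessive load. Constructing the game, running the supposed algorithm and decoding its output take time

$$2^{C(c+(\log w)/w)N}\,\mathrm{poly}(N),$$

where $C$ is an absolute constant. Solutions can be checked, so a constant number of repetitions gives bounded error. For small $c$ and large $w_0$, the coefficient of $N$ in the exponent is less than $\delta$. This contradicts Hypothesis H. For planar $G$, G2 and Lemma 4.2(a) give $q=2^{O(N/w)}$ when $N\ge w$, and the same calculation applies.

(a) Bounded treewidth suffices by Proposition 4.3. Conversely, one-state games on a fixed $G$ have input length $O_G(q^2b)$. A polynomial-time algorithm for $\mathrm{Nash}(\mathcal C)$ therefore runs in time $q^{e}\,\mathrm{poly}(b)$ on every $G\in\mathcal C$, with $e$ independent of $G$. By (b), the treewidth of $\mathcal C$ is bounded.

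(c) The games in the proofs of Theorem 4.4(b) and (c) have size $\mathrm{poly}(N)$ and $1/\epsilon=2^{O(N)}$. The supposed algorithm would solve EoPL in time $2^{O(cN)}\mathrm{poly}(N)$. For small $c$ this contradicts Hypothesis H. ∎

## 5 Further Discussion and Conclusions

Two methods were known for finding Nash policies in networked MPGs. Policy gradient works on every network and is polynomial in $1/\epsilon$. Variable elimination is exact and exponential in the treewidth. Under Hypothesis H, each of these costs is necessary. For minor-closed classes, the dichotomy needs only $\mathrm{CLS}\not\subseteq\mathrm{FP}$. These are worst-case statements about high accuracy, and the hard games use payoffs on many different scales.

**Open questions.**

**Two actions on planar networks.** Our links cross inside agents who hold several bits. Is the problem CLS-complete on planar networks with two actions per agent?

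**The exponent of $1/\epsilon$.** Theorem 4.5(c) shows that the best exponent is positive, but does not determine it.

**Weaker assumptions.** Can the dichotomy for arbitrary classes be based on a standard cryptographic assumption? Can the factor $\log w$ be removed for nonplanar networks?

## A Omitted Materials: Sections 2 and 3

*Proof of Lemma 2.1.* A variable whose force exceeds $\eta/2$ in absolute value is within $\eta/(2L)$ of the endpoint to which the force points. Move all such variables to these endpoints. Every force changes by at most $\eta/2$. A variable whose new force exceeds $\eta$ had force greater than $\eta/2$, so it now equals $1$. The other sign is symmetric. ∎

*Proof of Lemma 3.1.* Split a vertex $v$ into a *clock* of $m+1$ bits and two *registers* $Y_0,Y_1$ of $r$ bits. The clock is a Gray code: it shows the integer $\rho$ whose $j$-th most significant binary digit is $v_1\oplus\dots\oplus v_j$.

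Passing from $\rho$ to $\rho+1$ changes some digit $j$ from $0$ to $1$ and flips all later digits. So it flips only $v_j$, and $v_j=g_j(v)$ before the flip. For a register coordinate $j$, we have $g_j(v)=\rho\bmod2$.

Encode the node $(t,y)$ by the clock value $2t$, with $y$ in $Y_{t\bmod2}$ and $0$ in the other register. Replace each edge $(t,y)\to(t+1,y')$ by a path with four phases.

1. Write the ones of $y'$ into the other register, from left to right.
2. Advance the clock to $2t+1$.
3. Erase the ones of $y$, from right to left.
4. Advance the clock to $2t+2$.

Let $E$ be the union of these paths. Register bits go from $0$ to $1$ only when $\rho$ is even, and from $1$ to $0$ only when $\rho$ is odd. This proves property 2.

Every vertex of a path, except the last, shows $t$ and contains $y$ (if $\rho$ is even) or $y'$ (if $\rho$ is odd). So it determines the original edge. An interior vertex encodes no node, because its clock is odd or its other register is nonzero. Thus interior vertices have in-degree and out-degree one, and the encoding of a node has the degrees of that node. The origin encodes $(0,0)$. This proves property 1.

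To compute $\mathrm{out}(v)$ and $\mathrm{in}(v)$, decode the clock and use $O(1)$ calls to $\mathrm{Succ}$ and $\mathrm{Pred}$ to recover and check the relevant edges. Test whether the partly written register is obtained from $y'$ or $y$ by zeroing a suffix. Then locate the next and the previous flip. Besides those calls, this takes a constant number of prefix parities, increments, decrements, comparisons, selections, and searches for a first or last one. Each has a circuit of size $O(n)$, which proves property 3. ∎

## B Deterministic Nash Policies

In layered Sink-of-DAG only $\mathrm{Succ}$ is given, and it equals $\bot$ on the last layer. A node is *active* if its value under $\mathrm{Succ}$ is not $\bot$. A solution is $(0,0)$ if that node is inactive, or any active node whose successor is inactive. This problem is PLS-complete [GHJ+].

**Proposition B.1.** *Theorems 4.4 and 4.5 hold for deterministic $\epsilon$-Nash policies, with PLS in place of CLS and with Hypothesis H stated for Sink-of-DAG.*

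*Proof.* Membership in PLS follows from local search on the common value, and Proposition 4.3 already returns a deterministic policy. For hardness, assume that $(0,0)$ is not a solution, and modify $E$ as follows.

Include phases 1 and 2 when both $(t,y)$ and its successor are active. Include phases 3 and 4 for every active $(t+1,y')$ and every content of the register being erased. Out-degrees are at most one, the origin has an outgoing edge, and Lemma 3.1(2) still holds. Every sink encodes an active node whose successor is inactive.

Keep the definition of $\mathrm{Valid}_p$, which needs only two evaluations of $\mathrm{out}$. Replace $\mathrm{in}(v)$ by $0$ in $F_p$. The second identity in (1) and Lemmas 3.2–3.4 are unaffected. Deterministic policies give Boolean points, so it remains to show that a Boolean $\eta$-stable point has a sink as its position $v$.

At such a point, lock $p$ is aligned exactly when $\mathrm{Valid}_p(f_p,v)$ holds, and is empty otherwise. For $p=+$, validity still means $f_+=\mathrm{out}(v)\ne0$. So $f_+=\mathrm{out}(v)$, as in Theorem 3.5.

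Suppose that $h=0$. The force on $h$ shows that $d_0=d_1=0$, so $\sigma=\tau$. The lock with $\sigma_p=1$ is not aligned by Lemma 3.4, and is therefore empty. The other lock has $c_p=0$ and is also empty. So $x$ equals its advice, which gives $v=0$. But then $\sigma_+=1$ and lock $+$ is aligned, a contradiction.

Thus $h=1$, and $v$ lies on an edge by Lemma 3.4. If $v$ had an outgoing edge in direction $i$, lock $+$ would be aligned. As in Case 1 of Theorem 3.5, this gives $d_+=1$, then $\sigma_-=0$, then an empty lock $-$, and finally the contradiction $x_i=1-v_i$. So $v$ is a sink. The arguments of Section 4 now apply unchanged. ∎
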